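# Minimax Modal Tensor Regression with Two Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on a tensor predictor is often needed when the response is skewed or contaminated, and the conditional mode is then a natural target. Han, Zhang and Ma (2026) obtained the rate $n^{-2/7}$ for a low-rank modal tensor model of fixed dimension, both for the coefficient and for its mode-wise subspaces. We let the dimensions grow and propose an estimator that learns the subspaces with a wide bandwidth and the core tensor with a narrow one. Let $D$ be the number of free parameters, $q$ the number left once the subspaces are known, and $\lambda$ the signal strength. Under independent errors, or under sufficient reduction with a linearity condition on the design, the error is of order

$$
\left(\frac qn\right)^{2/7}+\min\left\{\left(\frac Dn\right)^{2/7},\ (\lambda\wedge1)^{-3/4}\sqrt{\frac Dn}\right\}.
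$$

This rate is minimax optimal when the ranks are bounded or $\lambda$ is bounded away from zero. Without the structural condition, the same estimator attains $(D/n)^{2/7}$, which is then optimal. We also treat smoother errors, derive an oracle normal limit, and give conditions under which $O(\log n)$ projected gradient steps attain the same rates.

## 1 Introduction

Images, spectra and multichannel recordings are naturally stored as tensors (Kolda and Bader, 2009). A regression on such a predictor can have many more coefficients than observations. Its theory should therefore describe how the error depends on the size of the tensor.

Low-rank models are the usual means of reducing the dimension. Zhou et al. (2013) used the CP decomposition. Zhang and Li (2017) combined partial least squares (PLS) with tensor envelopes, and Sun et al. (2025) extended that approach to quantiles. Growing dimensions were studied for means by Han, Willett and Zhang (2022) and for quantiles by Lu et al. (2020). For means, the optimal error with $D$ free parameters is of order $\sqrt{D/n}$. Song et al. (2026) analyzed a tensor estimator with a kernel-type loss, but their target is the population minimizer of that loss, which in general is not the mode.

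Linear modal regression was developed by Lee (1989), Kemp and Santos Silva (2012) and Yao and Li (2014). Its slow rate is inherited from the estimation of a density mode (Has'minskii, 1979). Higher-order kernels improve the exponent for smoother errors (Eddy, 1980; Yamasaki and Tanaka, 2023). Zhang, Kato and Ruppert (2020) allowed growing dimension under a linear quantile model.

The closest work is Han, Zhang and Ma (2026), hereafter HZM. They reduce the tensor by a modal version of PLS and then fit a modal regression, with bandwidths of order $n^{-1/7}$ in both stages. For fixed dimensions, their Theorem 1 gives a local maximizer with error $O_p(n^{-2/7})$, and their Lemma 4 gives the same rate for the directions. They assume separable covariance, eigenvalue gaps, and that the population PLS directions span the coefficient.

Our contributions are as follows. First, we prove a finite-sample bound that needs none of those three assumptions and allows all dimensions and ranks to grow. Under a structural condition of the kind used in envelope models, the nonparametric exponent applies only to the core. With bounded $q$ and a strong signal, the subspaces are estimated at the rate $\sqrt{D/n}$, and the coefficient rate $n^{-2/7}$ persists up to mode dimensions of order $n^{3/7}$. Second, we prove lower bounds, which show that the dependence on signal strength is necessary and that the structural condition cannot be dropped. Finally, we establish an oracle limit law and computational guarantees.

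We write $\mathcal B_{(k)}$ for the mode-$k$ unfolding of a tensor $\mathcal B$ and $\sigma_j$ for the $j$th largest singular value. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $e_i$ is the $i$th coordinate vector.

## 2 Modal Tensor Regression

We observe $n$ independent copies of $(Y,Z,\mathcal X)\in\mathbb R\times\mathbb R^{p_z}\times\mathbb R^{p_1\times\cdots\times p_m}$, where $m\ge2$ is fixed. Put $U=(1,Z^\top,\operatorname{vec}(\mathcal X)^\top)^\top$ and identify $\theta=(\alpha,\gamma,\mathcal B)$ with a vector of the same length. The model is

$$
Y=\theta_0^\top U+\varepsilon=\alpha_0+\gamma_0^\top Z+\langle\mathcal B_0,\mathcal X\rangle+\varepsilon,
$$

where the conditional density $g(\cdot\mid U)$ of $\varepsilon$ has its maximum at zero. The loss $\|\hat\theta-\theta_0\|$ is the metric used by HZM.

Fix ranks $r=(r_1,\ldots,r_m)$ with $1\le r_k\le p_k$ and $r_k\le\prod_{l\ne k}r_l$. These are the possible multilinear ranks of a nonzero tensor. We assume that $\mathcal B_0\in\mathcal E_1\otimes\cdots\otimes\mathcal E_m$ for unknown subspaces $\mathcal E_k\subset\mathbb R^{p_k}$ of dimension $r_k$, with orthogonal projections $P_k$. Let $\Theta_r$ be the set of all $\theta$ with $\operatorname{rank}\mathcal B_{(k)}\le r_k$ for every $k$. Define

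$$
q=1+p_z+\prod_kr_k,\qquad D=q+\sum_kr_k(p_k-r_k),\qquad \lambda(\mathcal B)=\min_k\sigma_{r_k}(\mathcal B_{(k)}).
$$

The signal strength $\lambda_0=\lambda(\mathcal B_0)$ may be zero.

Let $\mathcal V_0=\mathbb R^{1+p_z}\times(\mathcal E_1\otimes\cdots\otimes\mathcal E_m)$, and let the columns of $O$ be an orthonormal basis of $\mathcal V_0$. The reduced predictor is $U^0=O^\top U\in\mathbb R^q$. We say that **Condition (S)** holds if at least one of the following is true.

- **(S1)** The error $\varepsilon$ is independent of $U$.
- **(S2)** Given $U^0$, the response $Y$ is independent of $U$. In addition, $\mathbb E(U\mid U^0)$ is linear in $U^0$.

Condition (S1) allows any design and asymmetric errors. Condition (S2) allows the entire error law to vary with $U^0$, and its linearity requirement is automatic for Gaussian covariates. It also holds in an envelope model in which $U-OU^0$ is independent of $(Y,U^0)$. The theorem of HZM does not assume (S), so we give results both with and without it.

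Fix a smoothness index $s\ge3$. Let $K$ be a $C^2$ kernel supported on $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<s-1$. For $s=3$ one can take the triweight kernel. With $K_H(u)=K(u/H)/H$, the objective on a subsample $I$ and its expectation are

$$
\hat Q_H(\theta)=\frac1{|I|}\sum_{i\in I}K_H(Y_i-\theta^\top U_i),\qquad Q_H(\theta)=\mathbb E\hat Q_H(\theta).
$$

## 3 Two-Bandwidth Algorithm

A wide bandwidth lowers the variance but introduces bias. The first lemma is the reason why, under (S), this bias stays inside $\mathcal V_0$. Its second case uses the linearity argument of Li and Duan (1989) and Li (1991); see Plan and Vershynin (2016) for a high-dimensional use of that idea.

**Lemma 1.** *Suppose $\mathbb E\|U\|<\infty$. Let $\mathcal W=\mathbb Re_1$ under (S1) and $\mathcal W=\mathcal V_0$ under (S2). If $\theta\in\theta_0+\mathcal W$ and $\nabla Q_H(\theta)\perp\mathcal W$, then $\nabla Q_H(\theta)=0$.*

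We can therefore estimate the subspaces with a bandwidth whose bias is a fraction of $\lambda_0$, and remove that bias afterwards in a low-dimensional regression. For $D\le n$, set

$$
a=\frac{s-1}{2s+1},\qquad b=\frac3{s-1},\qquad\delta=\left(\frac Dn\right)^a,\qquad
\psi(\lambda)=\sqrt{\frac{D}{n\{(\lambda\vee\delta)\wedge1\}^{b}}}.
$$

Since $2+b=1/a$, we have $\psi(\lambda)=\min\{\delta,(\lambda\wedge1)^{-b/2}\sqrt{D/n}\}$.

**Algorithm 1.** Fix a small constant $c_0>0$. Split the sample into parts $I_1,I_2,I_3$ of sizes $n/4,n/4,n/2$, ignoring rounding.

1. Put $H_1=(D/n)^{1/(2s+1)}$. On $I_1$, maximize $\hat Q_{H_1}$ over $\Theta_r$. Call the result $\tilde\theta$, with tensor part $\tilde{\mathcal B}$.
2. Put $H_2=c_0\{(\lambda(\tilde{\mathcal B})\vee\delta)\wedge1\}^{1/(s-1)}$. On $I_2$, maximize $\hat Q_{H_2}$ over $\Theta_r$ to obtain $\check\theta$. Let $\hat{\mathcal E}_k$, with projection $\hat P_k$, be spanned by the leading $r_k$ left singular vectors of $\check{\mathcal B}_{(k)}$. Set $\hat{\mathcal V}=\mathbb R^{1+p_z}\times(\hat{\mathcal E}_1\otimes\cdots\otimes\hat{\mathcal E}_m)$.
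3. Put $h=(q/n)^{1/(2s+1)}$. On $I_3$, maximize $\hat Q_h$ over the linear space $\hat{\mathcal V}+\mathbb R\tilde\theta$. Return the result $\hat\theta$.

A maximizer means any measurable choice whose objective is within $1/n$ of the supremum. The extra direction $\tilde\theta$ in Step 3 protects the estimator when (S) fails. The algorithm does not need to know $\lambda_0$ or whether (S) holds.

## 4 Theoretical Properties

We use the following assumptions, with constants $M\ge1$ and $\kappa>0$.

- **(A1)** For all unit vectors $v$ and all $k\ge1$, $\mathbb E|v^\top U|^k\le(M\sqrt k)^k$.
- **(A2)** Almost surely, $g(\cdot\mid U)$ is $C^3$ and $\sup_e|g^{(j)}(e\mid U)|\le M$ for $0\le j\le3$.
- **(A3)** For all $v$, $\mathbb E\{g(0\mid U)-g(v^\top U\mid U)\}\ge\kappa(\|v\|^2\wedge1)$.
- **(A4)** There is a polynomial $\pi_U$ of degree less than $s-1$, with $\pi_U(0)=0$, such that $|g'(e\mid U)-\pi_U(e)|\le\Lambda(U)|e|^{s-1}$ for $|e|\le1/M$. Here $\mathbb E\{\Lambda(U)|v^\top U|\}\le M$ for all unit $v$.

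For $s=3$, (A4) follows from (A1) and (A2) after enlarging $M$. No moment of $\varepsilon$ is required. Unless stated otherwise, constants depend only on $m,s,M,\kappa$ and $K$.

**Lemma 2.** *Under (A1)–(A4), there are $\bar H\in(0,1]$ and $C_0$ such that, for $H\le\bar H$, the function $Q_H$ has a unique unconstrained maximizer $\theta_H$. It satisfies $\|\theta_H-\theta_0\|\le C_0H^{s-1}$ and, for all $\theta$,*

$$
c(\|\theta-\theta_H\|^2\wedge1)\le Q_H(\theta_H)-Q_H(\theta)\le C\|\theta-\theta_H\|^2.
$$

*Under (S), $\theta_H\in\mathcal V_0$.*

Call a set closed under scalar multiplication a cone. It has *complexity* $N\ge1$ if its unit ball has an $x$-net of size at most $(3/x)^N$ for every $x\in(0,1]$. In the next two lemmas, $\hat Q_H$ uses a fixed subsample of size at least $n/4$, and

$$
G=\hat Q_H-Q_H,\qquad \eta=\sqrt{\frac{N+t}{nH^3}},\qquad t\ge1.
$$

**Lemma 3.** *Assume (A1) and (A2). Fix a point $\bar\theta$, a cone $\mathcal C$ of complexity $N$, and numbers $\rho>0$, $R\ge1$ and $H\le1$ with $N+t\le nH^6$. Each of the following holds with probability at least $1-e^{-t}$, uniformly over $v,\Delta\in\mathcal C$ with $\|v\|\le1$:*

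$$
|v^\top\{\nabla G(\bar\theta+\Delta)-\nabla G(\bar\theta)\}|\le C\eta\rho/H\qquad(\|\Delta\|\le\rho),\tag{1}
$$

$$
|v^\top\nabla G(\bar\theta+\Delta)|\le C_R\,\eta(1+H^{-3/2}\|\Delta\|)\qquad(\|\Delta\|\le R).\tag{2}
$$

**Lemma 4.** *Assume (A1)–(A4). Let $\Theta$ be either $\Theta_r$, with $N=D$, or a fixed linear space of dimension at most $N$. Suppose that $H\le\bar H$, $N+t\le cnH^6$ and $\operatorname{dist}(\theta_H,\Theta)\le c$, for a small enough constant $c$. With probability at least $1-2e^{-t}$, every maximizer $\theta'$ of $\hat Q_H$ over $\Theta$ satisfies*

$$
\|\theta'-\theta_H\|\le C\{\operatorname{dist}(\theta_H,\Theta)+\eta\}.
$$

**Lemma 5.** *Let $\check{\mathcal B}$ be any tensor, and define $\hat P_k$ from it as in Step 2. If $\mathcal B'\in\mathcal E_1\otimes\cdots\otimes\mathcal E_m$ and $\|\mathcal B'-\mathcal B_0\|\le\lambda_0/2$, then*

$$
\|(I-\hat P_k)\mathcal B_{0(k)}\|\le4\|\check{\mathcal B}-\mathcal B'\|.
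$$

The right side of the last bound contains neither the bias $\mathcal B'-\mathcal B_0$ nor a condition number. Together, the lemmas give the main result.

**Theorem 1.** *Assume (A1)–(A4), and fix $c_0\le\bar H$ with $C_0c_0^{s-1}\le1/4$. For every $\tau\in(0,1)$ there are constants $c,C$, depending also on $\tau$ and $c_0$, such that the following hold with probability at least $1-\tau$ whenever $D\le cn$.*

*(a) $\|\hat\theta-\theta_0\|\le C(D/n)^a$.*

*(b) If (S) holds, then*

$$
\|\hat\theta-\theta_0\|\le C\{(q/n)^a+\psi(\lambda_0)\},\qquad
\lambda_0\max_k\|\hat P_k-P_k\|\le C\psi(\lambda_0).
$$

If only a bound $\bar r$ on the ranks is known, run Steps 1 and 2 for every admissible tuple with entries at most $\bar r$. In Step 3, use the sum of all the resulting spaces and replace $q$ by $1+p_z+\bar r^m$. The sum has dimension at most $C_{\bar r}q$ and contains the space for the true ranks. The same proof therefore gives the same bounds on $\|\hat\theta-\theta_0\|$, with constants depending on $\bar r$.

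In fixed dimension, (A1) and (A3) can be removed.

**Corollary 1.** *Let the law of $(Y,U)$ be fixed, with $U$ not confined to a proper linear subspace. Assume (A2), and that almost surely zero is the unique maximizer of $g(\cdot\mid U)$ and $g''(0\mid U)<0$. Apply Algorithm 1 to the observations with $\|U_i\|\le T$, for a large fixed $T$. With $s=3$ the error is $O_p(n^{-2/7})$. If $g$ also has a fourth derivative near zero with an integrable envelope, then $s=4$ gives $O_p(n^{-1/3})$.*

Apart from the absence of collinearity in the full design, these hypotheses are all part of the setting of HZM, including the fourth derivative. The exponent $1/3$ is the classical gain from a higher-order kernel. The main new statement is Theorem 1(b), whose optimality we consider next.

Let $\mathcal P(\lambda)$ be the class of models satisfying (A1)–(A4) with $\lambda_0\ge\lambda$. Let $\mathcal P_S(\lambda)$ be the subclass satisfying (S). Put

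$$
\omega=\min\{\|\mathcal D\|:\mathcal D\in\mathbb R^{r_1\times\cdots\times r_m},\ \lambda(\mathcal D)\ge1\}.
$$

This number is finite and depends only on the ranks. It equals $\sqrt{r_1}$ when they are all equal.

**Theorem 2.** *Let $M$ be large enough and $\kappa$ small enough, depending only on $s$. There is $c>0$ such that the following hold for all $D\le n$ and $\lambda\ge0$.*

*(a) With the infimum taken over all estimators,*

$$
\inf_{\theta'}\sup_{\mathcal P_S(\lambda)}\Pr\big[\|\theta'-\theta_0\|\ge c\{(q/n)^a+\psi(\omega\lambda)\}\big]\ge\tfrac14 .
$$

*(b) Over $\mathcal P(\lambda)$, the same holds with threshold $c(D/n)^a$. This remains true if either one of the two requirements in (S2) is imposed alone.*

We have $\psi(\omega\lambda)\ge\max\{\omega^{-b/2}\psi(\lambda),\sqrt{D/n}\}$. Hence Theorem 1(b) is minimax optimal for every $\lambda$ when the ranks are bounded, and for all ranks when $\lambda$ is bounded away from zero. For $s=3$, bounded $q$ and $p=\max_kp_k$, the minimax rates are as follows.

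| Setting | Minimax rate |
|---|---|
| (S), with $\lambda\gtrsim1$ | $n^{-2/7}+\sqrt{p/n}$ |
| (S), with $(p/n)^{2/7}\lesssim\lambda\lesssim1$ | $n^{-2/7}+\lambda^{-3/4}\sqrt{p/n}$ |
| $\lambda\lesssim(p/n)^{2/7}$, or (S) not assumed | $(p/n)^{2/7}$ |

When the subspaces converge faster than the core, estimating them does not affect the limit law. Run Step 3 over $\hat{\mathcal V}$ alone, with a bandwidth $h$ specified below. Repeat the algorithm with the halves $I_1\cup I_2$ and $I_3$ exchanged, in the manner of Schick (1986). Let $\hat\theta^{\rm cf}$ be the average of the two results, and define

$$
J=-\mathbb E\{g''(0\mid U)U^0U^{0\top}\},\qquad L=\|K'\|_{L_2}^2\,\mathbb E\{g(0\mid U)U^0U^{0\top}\}.
$$

**Theorem 3.** *Consider a sequence of models satisfying (S) and (A1)–(A4) with fixed constants. Let $q$ be fixed, $\lambda_0$ bounded away from zero, and $c_0$ as in Theorem 1. If $nh^6\to\infty$, $nh^{2s+1}\to0$ and $Dh^3\to0$, then*

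$$
\big\|\sqrt{nh^3}(\hat\theta^{\rm cf}-\theta_0)-OJ^{-1}\xi_n\big\|=o_p(1),\qquad
\xi_n=-\sqrt{\frac{h^3}n}\sum_{i=1}^nK_h'(\varepsilon_i)U_i^0,
$$

*and $L^{-1/2}\xi_n\Rightarrow N(0,I_q)$. The full-sample maximizer of $\hat Q_h$ over the true space $\mathcal V_0$ has the same expansion.*

Such a bandwidth exists whenever $D=o(\sqrt n)$.

The maximizations in Algorithm 1 are nonconvex. They can be avoided under a quantitative form of unimodality.

- **(A5)** For some $R\ge1$, $\|\theta_0\|\le R$, and $-\mathbb E\{v^\top U\,g'(v^\top U\mid U)\}\ge\kappa\|v\|^2$ whenever $\|v\|\le3R$.

Divide the modes into two nonempty groups, so that a tensor unfolds into a $p'\times p''$ matrix. Put $\bar D=p_z+p'+p''$.

**Theorem 4.** *Assume (A1)–(A5), and let $c_0$ be small enough. Suppose that either*

*(i) $m=2$; or*

*(ii) $m\ge3$, the ranks are bounded, and $n\lambda_0^{1/a}\ge C'\bar D$ for a large enough constant $C'$.*

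*Then the maximizations in Algorithm 1 can be replaced by $O(\log n)$ gradient evaluations, projections and singular value decompositions, starting from zero, so that Theorem 1 remains valid. Constants may depend also on $R$ and, in (ii), on the rank bound. The constant $C'$ depends on $\tau$ and $c_0$.*

The iterations use known devices: hard thresholding at an enlarged rank (Jain et al., 2014; Shen and Li, 2018), square unfolding (Mu et al., 2014), and tangent-space steps (Luo and Zhang, 2024; Chen et al., 2025). All proofs are in Appendix A.

## 5 Conclusion

Under Condition (S), smoothing biases the core of a modal tensor regression and leaves its subspaces unchanged. Two bandwidths exploit this fact. For strong signals, the subspaces then cost only $\sqrt{D/n}$, as in mean regression. For weak signals their cost rises to the nonparametric level, and this rise is unavoidable.

Some questions remain open. When the ranks diverge and the signal vanishes together, our upper and lower bounds can differ by the factor $\omega^{b/2}$. For $m\ge3$, the computational guarantee requires more observations than the statistical one. The tuning uses $s$ and constants that depend on the model class, and we have not studied its numerical performance.

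## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

We have $\nabla Q_H(\theta)=-\mathbb E\{K_H'(Y-\theta^\top U)U\}$. Under (S1), write $\theta=\theta_0+xe_1$. The gradient is then $-\mathbb E K_H'(\varepsilon-x)\,\mathbb EU$. Its first coordinate vanishes and that of $\mathbb EU$ is one, so the whole gradient vanishes.

Under (S2), $Y-\theta^\top U$ is a function of $(Y,U^0)$, and $\mathbb E(U\mid Y,U^0)=AU^0$ for a fixed matrix $A$. Hence $\nabla Q_H(\theta)=AO^\top\nabla Q_H(\theta)=0$. ∎

### A.2 Proof of Lemma 2

Let $Q(\theta)=\mathbb E\,g\{(\theta-\theta_0)^\top U\mid U\}$. By (A1) and (A2), the maps $Q$, $\nabla Q$ and $\nabla^2Q$ are bounded and Lipschitz with dimension-free constants, where Hessians carry the operator norm. Since $Q_H(\theta)=\int K(u)Q(\theta+Hue_1)\,du$,

$$
|Q_H-Q|+\|\nabla Q_H-\nabla Q\|+\|\nabla^2Q_H-\nabla^2Q\|_{\rm op}\le CH\tag{3}
$$

everywhere. Assumption (A3) gives $-\nabla^2Q(\theta_0)\succeq2\kappa I$. Thus, for small $\bar H$, we have $-\nabla^2Q_H\succeq\kappa I$ on a closed ball about $\theta_0$ of constant radius $\rho_0\le1$. By (A4) and the moment conditions on $K$,

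$$
\|\nabla Q_H(\theta_0)\|=\sup_{\|v\|=1}\mathbb E\Big\{v^\top U\int K(u)g'(Hu\mid U)\,du\Big\}\le CH^{s-1}.
$$

Take any linear space $\mathcal W$ and maximize $Q_H$ over the intersection of the ball with $\theta_0+\mathcal W$. If the maximizer is at distance $x$ from $\theta_0$, then $0\le CH^{s-1}x-\kappa x^2/2$. So $x\le C_0H^{s-1}<\rho_0$, and the gradient there is orthogonal to $\mathcal W$.

Taking $\mathcal W$ to be the whole space defines $\theta_H$, the only stationary point in the ball. Inside the ball, strong concavity gives the lower quadratic bound. Outside it, (A3) and (3) give

$$
Q_H(\theta_H)-Q_H(\theta)\ge Q_H(\theta_0)-Q_H(\theta)\ge\kappa\rho_0^2-2CH\ge\kappa\rho_0^2/2.
$$

The upper quadratic bound follows because the Hessian is bounded.

Under (S), take $\mathcal W$ from Lemma 1. The restricted maximizer lies in $\mathcal V_0$ and is stationary, so it equals $\theta_H$. ∎

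### A.3 Proof of Lemma 3

*Step 1: Increments.* If $x,x'$ are functions of $U$ and $k\ge2$, then (A2) and Jensen's inequality give

$$
\mathbb E\{|K_H'(\varepsilon-x)-K_H'(\varepsilon-x')|^k\mid U\}\le M|x-x'|^k\int|K_H''|^k\le H(C|x-x'|H^{-3})^k.
$$

Put $e=Y-\bar\theta^\top U$. For $w,v$ in the unit ball of $\mathcal C$, define

$$
F_{w,v}=\{K_H'(e-\rho w^\top U)-K_H'(e)\}\,v^\top U .
$$

Let $d=\|w-w'\|+\|v-v'\|$. Changing one index at a time and using (A1) with the Cauchy–Schwarz inequality, we get

$$
\mathbb E|F_{w,v}-F_{w',v'}|^k\le H(Ckd\rho H^{-3})^k.
$$

By Bernstein's inequality, the centered sample mean of this increment is at most $Cd\rho H^{-3}(\sqrt{Hu/n}+u/n)$ in absolute value, except with probability $2e^{-u}$.

*Step 2: Chaining.* For $l\ge1$, take a $2^{-l}$-net of the pairs $(w,v)$ with at most $e^{CNl}$ points. At level zero take the origin, where $F$ vanishes. Apply Step 1 with $u=C''l(N+t)$, for a large constant $C''$, to all links between levels $l-1$ and $l$. These links have length at most $C2^{-l}$. A union bound and summation over $l$ show that, with probability at least $1-e^{-t}$, the left side of (1) is at most

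$$
C\rho H^{-3}\Big\{\sqrt{H(N+t)/n}+(N+t)/n\Big\}.
$$

The first term dominates, up to a constant, whenever $N+t\le CnH$. This proves (1). The same argument for $K_H'(e)v^\top U$ gives $|v^\top\nabla G(\bar\theta)|\le C\eta$ uniformly in $v$, except with probability $e^{-t-1}$.

*Step 3: Peeling.* Apply Step 2 with $\rho=2^jH$ and with $t+j+2$ in place of $t$, for $0\le j\le\lceil\log_2(R/H)\rceil$. In this range $j+3\le C_R/H$, so the first term still dominates, and the bound is $C_R\eta2^j\sqrt{j+3}$. For $j=0$ this is at most $C_R\eta$. For $2^{j-1}H<\|\Delta\|\le2^jH$ it is at most $C_R\eta H^{-3/2}\|\Delta\|$. The failure probabilities sum to less than $e^{-t}$, which proves (2). ∎

### A.4 Proof of Lemma 4

*Step 1: Complexity.* Write a tensor of ranks at most $(l_k)$ as a core multiplied by orthonormal factors. Discretize the core in Frobenius norm and each factor in operator norm, as in Rauhut et al. (2017). This shows that $\Theta_l$ has complexity

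$$
C\Big(1+p_z+\prod_kl_k+\sum_kp_kl_k\Big).\tag{4}
$$

We have $\sum_kr_k^2\le m\prod_kr_k$ and $\Theta_r-\Theta_r\subset\Theta_{2r}$. In both cases of the lemma, therefore, $\Theta-\Theta$ lies in a cone of complexity $CN$.

*Step 2: Localization.* Let $\bar\theta$ be a point of the closed set $\Theta$ nearest to $\theta_H$. Put $x_0=\|\bar\theta-\theta_H\|$ and $x=\|\theta'-\theta_H\|$. By Lemma 2 and the definition of $\theta'$,

$$
c(x^2\wedge1)\le Cx_0^2+G(\theta')-G(\bar\theta)+1/n.\tag{5}
$$

Consider the sets $\{(y,u):y-\theta^\top u\le z\}$, for $\theta\in\Theta$ and $z\in\mathbb R$. They are defined by one polynomial inequality of degree at most $m+2$ with at most $CN$ real parameters. Such a class has VC dimension at most $CN$ (Goldberg and Jerrum, 1995).

For a class of VC dimension $V$, the expected uniform deviation of empirical probabilities is at most $C\sqrt{V/n}$ (Vershynin, 2018, Section 8.3). By the bounded differences inequality, the empirical distribution functions of all the residuals $Y-\theta^\top U$ are thus within $C\sqrt{(N+t)/n}$ of their expectations, with probability at least $1-e^{-t}$. Integration by parts gives

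$$
\sup_\Theta|G|\le CH^{-1}\sqrt{(N+t)/n}.
$$

If the constant in the hypotheses is small enough, (5) now forces $x<1$.

*Step 3: Rate.* Integrate (2), with $R=2$, along the segment from $\bar\theta$ to $\theta'$. Since $1/n\le\eta^2$, (5) yields

$$
cx^2\le Cx_0^2+C\eta(x+x_0)+C\eta H^{-3/2}(x+x_0)^2+\eta^2.
$$

The factor $\eta H^{-3/2}=\{(N+t)/(nH^6)\}^{1/2}$ is small by hypothesis. Absorbing that term gives $x\le C(x_0+\eta)$. ∎

### A.5 Proof of Lemma 5

Write $\check B,B',B_0$ for the mode-$k$ unfoldings. Since $\operatorname{rank}B'\le r_k$, the Eckart–Young theorem gives $\|(I-\hat P_k)\check B\|\le\|\check B-B'\|$. Hence

$$
\|(I-\hat P_k)B'\|\le2\|\check B-B'\|.\tag{6}
$$

If $\lambda_0=0$, then $B'=B_0$ and we are done. Otherwise $\sigma_{r_k}(B')\ge\lambda_0/2$, so the column space of $B'$ is exactly $\mathcal E_k$. Let $B'^+$ be the pseudoinverse and put $\Gamma=I+B'^+(B_0-B')$. Then $B_0=B'\Gamma$ and $\|\Gamma\|_{\rm op}\le2$, so the claim follows from (6). ∎

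### A.6 Proof of Theorem 1

Put $t=\log(6/\tau)$. We apply Lemma 4 three times, each time conditionally on the earlier subsamples. We have $H_2\ge c_0H_1$, $H_2\le c_0\le\bar H$ and $2s+1\ge7$. So its bandwidth conditions hold in all three steps when $D/n$ is small enough.

*Step 1: The pilot.* Since $\theta_0\in\Theta_r$, Lemma 2 gives $\operatorname{dist}(\theta_{H_1},\Theta_r)\le C_0\delta$. Also $\sqrt{D/(nH_1^3)}=\delta$. Thus Lemma 4 and Weyl's inequality give, for some $C_1\ge1$,

$$
\|\tilde\theta-\theta_0\|\le C_1\delta,\qquad|\lambda(\tilde{\mathcal B})-\lambda_0|\le C_1\delta.
$$

In particular, $\lambda(\tilde{\mathcal B})\vee\delta$ and $\lambda_0\vee\delta$ agree within a factor $1+C_1$.

*Step 2: The subspaces.* Assume (S). Then $\theta_{H_2}\in\mathcal V_0\subset\Theta_r$, so the distance term in Lemma 4 is zero and

$$
\|\check\theta-\theta_{H_2}\|\le C\sqrt{D/(nH_2^3)}\le C\psi(\lambda_0).
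$$

If $\lambda_0\ge C_1\delta$, then $H_2^{s-1}\le2c_0^{s-1}\lambda_0$. Hence $\|\theta_{H_2}-\theta_0\|\le\lambda_0/2$, and we apply Lemma 5 with $\mathcal B'$ the tensor part of $\theta_{H_2}$.

If $\lambda_0<C_1\delta$, then $\|\theta_{H_2}-\theta_0\|\le C\delta\le C\psi(\lambda_0)$, and we apply Lemma 5 with $\mathcal B'=\mathcal B_0$.

In both cases $\|(I-\hat P_k)\mathcal B_{0(k)}\|\le C\psi(\lambda_0)$. The subspace bound follows from

$$
\lambda_0\|\hat P_k-P_k\|=\sqrt2\,\lambda_0\|(I-\hat P_k)P_k\|\le\sqrt2\,\|(I-\hat P_k)\mathcal B_{0(k)}\|.
$$

Projecting one mode at a time also gives

$$
\operatorname{dist}(\theta_0,\hat{\mathcal V})\le\sum_k\|(I-\hat P_k)\mathcal B_{0(k)}\|\le C\psi(\lambda_0).\tag{7}
$$

*Step 3: The core.* The space $\hat{\mathcal V}+\mathbb R\tilde\theta$ has dimension at most $q+1$ and is independent of the observations in $I_3$. Moreover, $h^{s-1}=\sqrt{q/(nh^3)}=(q/n)^a$. With or without (S), Lemmas 2 and 4 give

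$$
\|\hat\theta-\theta_0\|\le C(q/n)^a+C\min\{\|\tilde\theta-\theta_0\|,\operatorname{dist}(\theta_0,\hat{\mathcal V})\}.
$$

Part (a) follows from Step 1, and part (b) from (7). ∎

### A.7 Proof of Corollary 1

Choose $T$ so that $\mathbb E(UU^\top\mid\|U\|\le T)$ is nonsingular, and work under this conditional law. The density $g$ is unchanged. The number of retained observations is of order $n$ with probability tending to one. Since $U$ is bounded, (A1) holds, and Taylor's theorem gives (A4) for the stated $s$.

Let $F(v)$ be the left side of (A3). It is continuous and positive for $v\ne0$. At zero it vanishes, with zero gradient and positive definite Hessian. Suppose that $\|v_j\|\to\infty$ and $v_j/\|v_j\|\to v$. A Lipschitz density vanishes at infinity, so Fatou's lemma gives

$$
\liminf_jF(v_j)\ge\mathbb E[g(0\mid U)\mathbf 1\{v^\top U\ne0\}]>0.
$$

Thus (A3) holds for some $\kappa>0$, and Theorem 1(a) applies. ∎

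### A.8 Proof of Theorem 2

*Step 1: Densities indexed by their mode.* We use the classical local perturbation of a peak, with a width that varies with the displacement.

Let $f_0$ be a smooth, positive, even density with Gaussian tails, strictly decreasing on $(0,\infty)$. Choose it so that $f_0(y)=f_0(0)-\beta y^2/2$ on $[-2,2]$, for some $\beta>0$. Let $\chi$ be smooth, odd and supported on $[-2,2]$, with $\chi(z)=z$ on $[-1,1]$. For $0<|u|\le u_0$, put

$$
w=|u|^{1/(s-1)},\qquad f_u(y)=f_0(y)+\beta uw\,\chi(y/w).
$$

Choose $u_0<1$ so small that $f_u\ge f_0/2$ and $|u|(1+\|\chi'\|_\infty)\le w/4$. Each $f_u$ is a density, because $\chi$ is odd. For $|u|>u_0$, put $u_*=u_0\operatorname{sign}(u)$ and $f_u(y)=f_{u_*}(y-u+u_*)$.

The $j$th derivative of the perturbation is $O(w^{s-j})$, so derivatives up to order three are uniformly bounded. For $0<|u|\le u_0$ and $|u+e|\le2$,

$$
f_u'(u+e)=-\beta e+\beta u\{\chi'((u+e)/w)-1\}.
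$$

The last term vanishes when $|e|\le w/2$. Otherwise its absolute value is at most both $\beta|e|/2$ and $C|e|^{s-1}$. Outside $[-2,2]$ we have $f_u=f_0$. It follows, by translation when $|u|>u_0$, that every $f_u$ is unimodal with mode $u$ and satisfies

$$
f_u(u)-f_u(u+e)\ge\tfrac\beta4(e^2\wedge1),\qquad |f_u'(u+e)+\beta e|\le C|e|^{s-1}\quad(|e|\le1).\tag{8}
$$

The first inequality holds for all $e$.

For $0<|u|<u_0$, differentiation gives $|\partial_uf_u(y)|\le Cw\mathbf 1\{|y|\le2w\}$. Hence $\|\partial_u\sqrt{f_u}\|_{L_2}^2\le Cw^3=C|u|^b$. For $|u|>u_0$ this quantity is bounded, since $f_{\pm u_0}$ has finite Fisher information. Integrating in $u$ gives

$$
\|\sqrt{f_u}-\sqrt{f_{u'}}\|_{L_2}^2\le C(u-u')^2\{(|u|+|u'|)\wedge1\}^b.\tag{9}
$$

*Step 2: A hypercube bound.* Take a design with $\mathbb EUU^\top=I$ that satisfies (A1) with an absolute constant. Given an anchor $\theta^\circ$, define the model with parameter $\theta$ by

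$$
Y-\theta^{\circ\top}U\mid U\ \sim\ f_{(\theta-\theta^\circ)^\top U}.
$$

Its conditional mode is $\theta^\top U$. Assumptions (A2) and (A4) follow from Step 1. Assumption (A3) follows from (8) and the Paley–Zygmund bound $\Pr(|v^\top U|\ge\|v\|/2)\ge c$.

For a center $\theta^*$ and orthonormal vectors $E_1,\ldots,E_N$, consider

$$
\theta_z=\theta^*+\frac x{\sqrt N}\sum_jz_jE_j,\qquad z\in\{-1,1\}^N.
$$

By (9) and the Cauchy–Schwarz inequality, the $n$-sample laws at adjacent vertices have squared Hellinger distance at most

$$
C\,\frac{nx^2}N\,\{(\|\theta^*-\theta^\circ\|+x)\wedge1\}^b.\tag{10}
$$

Suppose (10) is at most $1/100$, so that their total variation distance is at most $1/10$. Estimate $z_j$ by the sign of $\langle\theta'-\theta^*,E_j\rangle$. By Assouad's argument, the expected number of wrong signs under the uniform prior is at least $0.45N$. This number is at most $N$, so it is at least $N/4$ with probability at least $1/4$. On that event $\|\theta'-\theta_z\|\ge x/2$.

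It remains to choose the hypercubes. Unless stated otherwise, the entries of $(Z,\mathcal X)$ are independent standard normal variables, so the linearity requirement in (S2) holds. Let $\mathcal D$ attain $\omega$, and place it in the leading $r_1\times\cdots\times r_m$ block.

*Step 3: The core.* Take $\theta^*=\theta^\circ=(0,0,(\lambda+1)\mathcal D)$. Let the $E_j$ be the $q$ coordinate vectors of $\alpha$, $\gamma$ and the leading block. With $x=c(q/n)^a\le1$, the quantity (10) is small. Every vertex has signal strength at least $\lambda$. The law of $Y$ given $U$ depends only on these $q$ coordinates, so (S2) holds.

This gives the lower bound $c(q/n)^a$. If $D\le2q$, it proves both (a) and (b).

*Step 4: The subspaces.* Let $D>2q$, and choose $k$ with $N=r_k(p_k-r_k)\ge D/(2m)$. Let $v_1,\ldots,v_{r_k}$ be an orthonormal basis of the row space of $\mathcal D_{(k)}$. As directions take the $N$ tensors with mode-$k$ unfoldings $e_iv_j^\top$, for $i>r_k$. Put $\theta^*=(0,0,\lambda\mathcal D)$.

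Every vertex lies in $\Theta_r$. Its tensor contains $\lambda\mathcal D$ as a sub-block, so its signal strength is at least $\lambda$.

For (a), take $\theta^\circ=0$. The law of $Y$ given $U$ then depends only on $\theta_z^\top U$, so (S2) holds. Put $x=c\psi(\omega\lambda)\le\delta$. Since

$$
(\omega\lambda+x)\wedge1\le2\{(\omega\lambda\vee\delta)\wedge1\},
$$

the quantity (10) is at most $Cc^2$. Together with Step 3, this proves (a).

For (b), take $\theta^\circ=\theta^*$ and $x=c\delta$. Then (10) is at most $Cnx^{2+b}/N\le Cc^2$. With the Gaussian design, this proves (b) under linearity alone.

Finally, replace $\operatorname{vec}(\mathcal X)$ by a fixed rotation of a vector of independent random signs. For almost every rotation, each of the finitely many maps $\mathcal X\mapsto\langle\mathcal B_z,\mathcal X\rangle$ is injective on the finite support of $\mathcal X$. Then $U^0$ determines $U$, so the conditional independence in (S2) holds. Step 2 applies to this design as well, which proves the last assertion. ∎

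### A.9 Proof of Theorem 3

Put $\eta=(nh^3)^{-1/2}$. Consider one of the two fits, and condition on the half used to construct $\hat{\mathcal V}$. Theorem 1 and (7) give

$$
\operatorname{dist}(\theta_0,\hat{\mathcal V})=O_p(\sqrt{D/n})=o_p(\eta).
$$

They also provide an orthonormal basis $\hat O$ of $\hat{\mathcal V}$, depending only on that half, with $\|\hat O-O\|=o_p(1)$. Since $h^{s-1}=o(\eta)$, Lemmas 2 and 4 show that the fit $\theta'$ is within $O_p(\eta)$ of $\theta_0$.

Let $S_n=\nabla\hat Q_h(\theta_0)$, computed on the other half, and let $A=-\nabla^2Q(\theta_0)\succeq2\kappa I$. For every fixed $v$,

$$
\mathbb E(v^\top S_n)^2\le C(\eta^2+h^{2s-2})\|v\|^2\le C\eta^2\|v\|^2.\tag{11}
$$

Apply (1) to $\mathcal C=\hat{\mathcal V}+\mathcal V_0$, which has dimension at most $2q$, and use (3). For each fixed $T$, uniformly over $\Delta\in\mathcal C$ with $\|\Delta\|\le T\eta$,

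$$
\hat Q_h(\theta_0+\Delta)-\hat Q_h(\theta_0)=S_n^\top\Delta-\tfrac12\Delta^\top A\Delta+O_p\{\eta^2(\eta/h+h)\}.
$$

The remainder and the optimization tolerance $1/n$ are both $o_p(\eta^2)$. By (11), the projection of $S_n$ on $\mathcal C$ is $O_p(\eta)$. Comparing $\theta'-\theta_0$ with the maximizer of this strongly concave quadratic over $\hat{\mathcal V}-\theta_0$ gives

$$
\theta'-\theta_0=\hat O(\hat O^\top A\hat O)^{-1}\hat O^\top S_n+o_p(\eta)=OJ^{-1}O^\top S_n+o_p(\eta).
$$

The second equality uses (11) conditionally, for the columns of $\hat O-O$. Averaging the two fits proves the expansion. The same argument with $\hat{\mathcal V}=\mathcal V_0$ and the full sample treats the oracle.

By (A3), the bound $g(0\mid U)-g(x\mid U)\le\min\{g(0\mid U),Mx^2/2\}$ and Jensen's inequality, every unit $v$ satisfies

$$
\kappa^2\le(M/2)\,\mathbb E\{g(0\mid U)(v^\top U)^2\}.
$$

Thus $L\succeq cI$. The vector $\xi_n$ has mean $O(\sqrt{nh^{2s+1}})=o(1)$ and covariance $L+O(h)$. The third absolute moments of its summands add up to $O((nh)^{-1/2})$. Lyapunov's theorem completes the proof. ∎

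### A.10 Proof of Theorem 4

The proof of Theorem 1 uses the three fits only through the error bound in Lemma 4. It therefore suffices to obtain that bound by iteration.

*Step 1: Population contraction.* For small $H$ and $\|\theta-\theta_H\|\le2R$,

$$
\langle\nabla Q_H(\theta),\theta_H-\theta\rangle\ge c\|\theta-\theta_H\|^2.
$$

Inside the ball of radius $\rho_0$ from Section A.2, this is strong concavity. Outside it, (A5) and (3) bound the left side below by $\kappa\rho_0^2-C_RH$, which suffices. Since $\nabla Q_H$ is Lipschitz and vanishes at $\theta_H$, there are constants $\mu>0$ and $\zeta\in(0,1/4)$ such that, on the same set,

$$
\|\theta+\mu\nabla Q_H(\theta)-\theta_H\|\le(1-4\zeta)\|\theta-\theta_H\|.
$$

*Step 2: A sample step.* Let $\bar\theta$ be a point of the constraint set nearest to $\theta_H$. For an iterate $\theta^j$, put

$$
d_H=\|\bar\theta-\theta_H\|,\qquad x_j=\|\theta^j-\bar\theta\|,\qquad z^j=\theta^j+\mu\nabla\hat Q_H(\theta^j).
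$$

Fix a cone $\mathcal C$ of complexity $N$ with $N+t\le cnH^6$, and work on the event (2) with radius $2R$. Suppose that $\theta^j-\bar\theta\in\mathcal C$, $x_j\le3R/2$ and $d_H\le R/2$. For every orthogonal projection $\Pi$ whose range lies in $\mathcal C$, Step 1 and (2) give

$$
\|\Pi(z^j-\bar\theta)\|\le(1-3\zeta)x_j+C(d_H+\eta).\tag{12}
$$

For each update below we deduce

$$
x_{j+1}\le(1-\zeta)x_j+C(d_H+\eta).\tag{13}
$$

When $H$, $d_H$ and $\eta$ are small, the start $\theta^0=0$ has $x_0\le3R/2$, and (13) preserves this bound. After $C\log n$ iterations we have $x_j\le C(d_H+\eta)$, as required.

For the linear space in Step 3 of Algorithm 1, let $\Pi$ be the projection on that space and put $\theta^{j+1}=\Pi z^j$. Then (13) is immediate.

*Step 3: Matrices.* Suppose that the matrix part $\bar B$ of $\bar\theta$ has rank at most $r_*$. For $m=2$, take $r_*=r_1$. Put $\ell=r_*+\lceil r_*/\zeta^2\rceil$. Obtain $\theta^{j+1}$ from $z^j$ by replacing its matrix part $A$ with a best rank-$\ell$ approximation $B^+$.

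Let $P$ project on the sum of the column spaces of $B^+$ and $\bar B$, and let $P'$ project on the sum of their row spaces. By Pythagoras' theorem, $B^+$ is also a best rank-$\ell$ approximation of $A'=PAP'$. Put $E=A'-B^+$ and $X=B^+-\bar B$. The Eckart–Young theorem gives

$$
\|E\|_{\rm op}=\sigma_{\ell+1}(A')\le\|A'-\bar B\|/\sqrt{\ell-r_*}.
$$

The columns of $E$ are orthogonal to those of $B^+$. The projection of $X$ on the orthogonal complement of the columns of $B^+$ has rank at most $r_*$. Hence $|\langle E,X\rangle|\le\sqrt{r_*}\|E\|_{\rm op}\|X\|$. From $\|X\|^2=\langle A'-\bar B,X\rangle-\langle E,X\rangle$ we obtain

$$
\|X\|\le(1+\zeta)\|P(A-\bar B)P'\|.
$$

Now apply (12) with $\Pi(\alpha,\gamma,B)=(\alpha,\gamma,PBP')$ and with $\mathcal C$ the cone of matrix rank at most $\ell+r_*$. This gives (13). For $m=2$ the cone has complexity $CD$ by (4), which proves (i).

*Step 4: Higher-order tensors.* On $I_1$, apply the iteration of Step 3 to the $p'\times p''$ unfolding, with $r_*=\prod_kr_k$ and bandwidth $(\bar D/n)^{1/(2s+1)}$. The cone has complexity $C\bar D$, so the result is within $C(\bar D/n)^a$ of $\theta_0$. Project its tensor part on the product of its leading $r_k$-dimensional singular subspaces. By (6), this multiplies the error by at most $2m+1$. Use the resulting point of $\Theta_r$ to start Steps 1 and 2 of Algorithm 1.

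Given $\theta^j$, let $\mathcal F_k$ be the leading $r_k$-dimensional singular subspaces of its tensor part. Put $\theta^{j+1}=\Pi z^j$, where $\Pi$ projects on

$$
\mathbb R^{1+p_z}\times\sum_k\mathcal F_1\otimes\cdots\otimes\mathcal F_{k-1}\otimes\mathbb R^{p_k}\otimes\mathcal F_{k+1}\otimes\cdots\otimes\mathcal F_m.
$$

Tensors in this space have mode-$k$ rank at most $r_k+\prod_{l\ne k}r_l$. The ranks are bounded, so (12) applies with a fixed cone of complexity $CD$.

Let $T_k$ project on $\mathcal F_k^\perp$, and let $\bar P_k$ project on the column space of $\bar{\mathcal B}_{(k)}$. By (6), $\|T_k\bar{\mathcal B}_{(k)}\|\le2x_j$, and hence $\|T_k\bar P_k\|_{\rm op}\le2x_j/\lambda(\bar{\mathcal B})$. Every component removed by $\Pi$ is orthogonal to $\mathcal F_k$ in at least two modes. Therefore

$$
\|(I-\Pi)\bar\theta\|\le\sum_{k<l}\|\bar{\mathcal B}\times_kT_k\times_lT_l\|\le2m^2x_j^2/\lambda(\bar{\mathcal B}).
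$$

Thus (13) holds provided that $\lambda(\bar{\mathcal B})\ge\lambda_0/2$ and $x_j\le\zeta\lambda_0/(4m^2)$.

It remains to check these two conditions. We have $D\le C\bar D$ and $\lambda_0\le R$. For large $C'$, the initialization error and $\delta$ are therefore arbitrarily small multiples of $\lambda_0$. The same holds for $\eta\le C\delta$ at both bandwidths. Moreover,

$$
d_H\le C_0H^{s-1},\qquad\|\bar\theta-\theta_0\|\le2C_0H^{s-1}.
$$

Here $H_1^{s-1}=\delta$. Once the pilot bound is established, $H_2^{s-1}\le2c_0^{s-1}\lambda_0$. Choosing first $c_0$ small and then $C'$ large makes both conditions hold at $j=0$, and (13) preserves them. This proves (ii). ∎
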